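\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\ba{\mathbf{a}} \def\bb{\mathbf{b}}
\def\bc{\mathbf{c}} \def\be{\mathbf{e}} \def\bs{\mathbf{s}}
\def\bxi{\boldsymbol{\xi}} \def\bg{\boldsymbol{\gamma}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\X{\mathcal{X}}
\def\A{\mathcal{A}} \def\B{\mathcal{B}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator*{\argmin}{argmin}

\title{First-Order Bounds for Smoothed Online Learning:\\ One Inequality for Both Worlds, and\\ Optimal Dynamic Regret under Growth Conditions}
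\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove one inequality for smoothed online learning that yields both competitive ratios and dynamic-regret bounds, and show that its optimal coefficients are determined by the static regret of linear prediction. Let the switching cost be any norm, and suppose some algorithm has regret $R\geq\sqrt n$ over $n$ rounds of online linear optimization on the unit ball. We convert it into a lookahead algorithm for nonnegative convex hitting costs with total cost at most $(1+O(1/R))F_T+O(R)(P_T+H_T/n)$. Here $F_T$ and $P_T$ are the hitting cost and path-length of any comparator, and $H_T$ is its total distance to arbitrary hints, such as the minimizers of the hitting costs. The bound holds for all horizons, has no additive term, and needs neither bounded gradients nor a bounded domain. The trade-off is optimal up to absolute constants in every norm. For the $\ell_2$-norm it reads $(1+\varepsilon)F_T+\varepsilon H_T+O(P_T/\varepsilon)$, which improves the dependence of the dimension-free competitive ratio on the prediction error from linear to square root. We then answer an open question of \citet{ZHJL26} by determining the minimax dynamic regret with switching cost under growth conditions. For path-length $\tau$ and diameter $D$, it is $\Theta(\min\{\sqrt{Tw\tau},Tw\})$, where $w=(2-\alpha)D$ for $\alpha$-polyhedral costs, and $w=\min\{D,1/\lambda\}$ for $\lambda$-quadratic growth costs, even when $D=\infty$.
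\end{abstract}

\section{Introduction}
Many online systems pay for revising their decisions as well as for making poor ones. A data center, for instance, pays for turning servers on and off \citep{LWAT13}. Smoothed online learning (SOL) is a model of such systems. In round $t$, the learner picks a point $\x_t$ in a convex set $\X$, and is charged a hitting cost $f_t(\x_t)$ and a switching cost $\|\x_t-\x_{t-1}\|$, for a total of
\[
\cost(\x)=\sum_{t=1}^T\big(f_t(\x_t)+\|\x_t-\x_{t-1}\|\big).
\]
We work in the \emph{lookahead} setting, where $f_t(\cdot)$ is known when $\x_t$ is chosen.

The learner is compared with a sequence $\bu_0=\x_0,\bu_1,\ldots,\bu_T\in\X$, whose hitting cost and path-length are
\[
F_T=\sum_{t=1}^Tf_t(\bu_t)\quad\textrm{and}\quad P_T=\sum_{t=1}^T\|\bu_t-\bu_{t-1}\|.
\]
The \emph{competitive ratio} is the worst case of $\cost(\x)/(F_T+P_T)$. The \emph{dynamic regret with switching cost} is the difference $\Reg=\cost(\x)-F_T-P_T$.

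\paragraph{Motivation}
\citet{ZHJL26} treat the two metrics with different algorithms under different assumptions. The naive algorithm, which plays the minimizer $\bv_t$ of $f_t$, is $\max(1,2/\alpha)$-competitive for $\alpha$-polyhedral costs. This bound does not involve the horizon or the diameter $D$ of the domain, but it multiplies $F_T$ by a large factor when $\alpha$ is small. Smoothed Ader (SAder) has regret $O(\sqrt{TD(D+P_T)})$. This bound has coefficient one on $F_T$, but it grows with $T$ and $D$ however easy the instance is. A third algorithm, UDNP, combines the two at an extra regret of $O(D\sqrt{T\log T})$. The authors leave open how polyhedrality and quadratic growth, which drive their competitive ratios, affect the dynamic regret.

It is natural to ask whether both kinds of guarantees come from a common law. The obvious candidate is a \emph{first-order bound} $\cost(\x)\leq(1+\varepsilon)F_T+O(P_T/\varepsilon)$, which is a competitive ratio for constant $\varepsilon$ and a regret bound for small $\varepsilon$. Such a bound is false in high dimensions, where no constant competitive ratio exists \citep{FL93}. We show that one more term repairs it. Let a hint $\ba_t$ arrive together with $f_t$, and define
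\[
H_T=\sum_{t=1}^T\|\bu_t-\ba_t\|.
\]
The hint may be an untrusted prediction. The learner may also take $\ba_t=\bv_t$, which needs no outside information, and in that case we write $V_T$ for $H_T$. We obtain three groups of results.

\paragraph{First-Order Bounds}
Fix any norm, and any algorithm with static regret $R\geq\sqrt n$ for $n$ linear losses on the unit ball. Using it as a black box, we obtain
\begin{equation}\label{eqn:intro}
\cost(\x)\leq\Big(1+O\Big(\frac1R\Big)\Big)F_T+O(R)\Big(P_T+\frac{H_T}{n}\Big)
\end{equation}
for all nonnegative convex costs, all domains and all $T$. The movement of the hints does not appear. Conversely, a bound of this form implies a static-regret bound of the same order, so the trade-off is optimal in every norm. For the $\ell_2$-norm, \eqref{eqn:intro} becomes $(1+\varepsilon)F_T+\varepsilon H_T+O(P_T/\varepsilon)$. In particular, if the prediction error is at most $\eta$ times the optimal cost, the best dimension-free competitive ratio is $\Theta(\sqrt\eta)$, whereas following the predictions gives $1+O(\eta)$ \citep{ACEPS20}.

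\paragraph{Best of Both Worlds}
On a bounded domain we remove the parameter $\varepsilon$. For the $\ell_2$-norm, the resulting algorithm has regret $O(\sqrt{(D+P_T)V_T}+D+P_T)$. This replaces the factor $TD$ in the bound of SAder by $V_T\leq TD$. The same algorithm can preserve the competitive ratio of any given expert up to a factor arbitrarily close to one, with no additive constant and no $\sqrt{T\log T}$ term.

\paragraph{Dynamic Regret under Growth Conditions}
We settle the open question above. For convex costs and comparators with $P_T\leq\tau$, the minimax regret under the $\ell_2$-norm is
\[
\Theta\big(\min\{\sqrt{Tw\tau},\,Tw\}\big),\qquad
w=\begin{cases}(2-\alpha)D,&\textrm{$\alpha$-polyhedral costs, }\alpha<2,\\
\min\{D,1/\lambda\},&\textrm{$\lambda$-quadratic growth costs,}\end{cases}
\]
in the ranges stated in Corollary~\ref{cor:minimax}. Neither condition changes the exponent of $T$ or $\tau$. Quadratic growth makes a bounded domain unnecessary, and under polyhedrality the leading term shrinks like $\sqrt{2-\alpha}$ as $\alpha\to2$. The upper bounds do not require knowledge of $\tau$.

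\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:first}--\ref{sec:growth} state the three groups of results, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:conclusion} lists what remains open. Four auxiliary lemmas are proved in the appendices.

\section{Related Work}\label{sec:related}
We discuss competitive analysis, dynamic regret, and the techniques on which we build.

\subsection{Smoothed Online Learning}
For general convex costs in dimension $d$, the optimal competitive ratio has order $d$ in every norm \citep{Sellke20,Chr26}. Dimension-free ratios need further structure. For $\alpha$-polyhedral costs, the ratio $3+8/\alpha$ of \citet{CGW18} was lowered to $\max(1,2/\alpha)$ \citep{ZHJL26}. For convex polyhedral costs under the $\ell_2$-norm, \citet{CHW22} report an $O(1/\sqrt\alpha)$ ratio due to Lin. For condition number $\kappa$, the optimal ratio is $\Theta(\kappa^{1/3})$ \citep{AGG20,HYJZ26}. With predictions of relative error $\eta$, the ratio $1+O(\eta)$ is attainable in any metric space \citep{ACEPS20}.

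Bounds that weigh $F_T$ and $P_T$ differently are known for uniform metrics \citep{BB00} and for the line \citep{Andrew13}. On $N$-point metrics, the guarantee of \citet{CL19} gives $(1+\varepsilon)F_T+O(\log^2N/\varepsilon)P_T$ up to an additive constant. These results depend on the size or dimension of the space. To our knowledge, no dimension-free bound with coefficient $1+\varepsilon$ on $F_T$ was known under the $\ell_2$-norm, even for convex polyhedral costs with small $\alpha$.

\subsection{Dynamic Regret}
Path-length bounds go back to \citet{Zin03}. Ader attains the optimal rate $\sqrt{TD(D+P_T)}$ \citep{ZLZ18}, and SAder extends it to switching costs \citep{ZHJL26}. For strongly convex costs, \citet{LZ26} obtain $\widetilde O(1+T^{1/3}P_T^{2/3})$ with switching costs.

The closest predecessor of \eqref{eqn:intro} is due to \citet{QJEZ26}, who build on \citet{JC22}. For Lipschitz costs and the $\ell_2$-norm, and without lookahead, their regret has leading term $\widetilde O(\sqrt{(\max_t\|\bu_t\|+P_T)\sum_t\|\bu_t\|})$. This corresponds to the fixed hint $\ba_t=\mathbf 0$. Translating their algorithm along moving hints would add the path-length of the hints to the bound. We avoid this term and all logarithmic factors, which is essential for a competitive ratio. Table~\ref{tab:results} lists our regret bounds.

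\begin{table}[t]
\centering
\caption{Dynamic regret with the $\ell_2$-norm switching cost and lookahead. All costs are convex, and $\tau$ bounds the path-length.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Reference & Costs & Diameter & Regret\\
\midrule
\citet{ZHJL26} & general & $D<\infty$ & $\Theta(\sqrt{TD(D+\tau)})$\\
Corollary~\ref{cor:both} & general & $D<\infty$ & $O(\sqrt{(D+P_T)V_T}+D+P_T)$\\
Corollary~\ref{cor:minimax} & polyhedral & $D<\infty$ & $\Theta(\min\{\sqrt{Tw\tau},Tw\})$, $w=(2-\alpha)D$\\
Corollary~\ref{cor:minimax} & quadratic growth & $D\leq\infty$ & $\Theta(\min\{\sqrt{Tw\tau},Tw\})$, $w=\min\{D,\frac1\lambda\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques from Earlier Work}
Our rule \eqref{eqn:play} is the follow-the-prediction rule of \citet{ACEPS20}. Treating memory as delayed feedback appears in \citet{MI24}, and handling delay by alternating copies is due to \citet{WO02}. Chains of two-expert combiners that favor one expert were used by \citet{KP11} and, with switching costs, by \citet{DM19}. The interpolation inequality \eqref{eqn:interp} is the one behind UDNP. For polyhedral costs we use the step-size grid of Ader, together with a step toward the minimizer as in \citet{GLSW19} and \citet{HYJZ26}. The main new ingredients are Lemma~\ref{lem:block}, which aggregates infinitely many scales with no logarithmic or additive loss, the restarts at the hints, and Lemma~\ref{lem:pull}.

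\section{First-Order Bounds}\label{sec:first}
Let $\|\cdot\|$ be any norm on $\R^d$, with dual norm $\|\cdot\|_*$. All comparators start at $\bu_0=\x_0$, hints are arbitrary points of $\R^d$, and asymptotic notation hides only absolute constants.

\begin{ass}\label{ass:convex}
The set $\X$ is closed and convex. Each $f_t:\X\to[0,\infty]$ is convex, lower semicontinuous, and finite somewhere.
\end{ass}

\begin{definition}
An $(n,R)$-learner is a deterministic algorithm that, in each round, outputs $\w_t$ with $\|\w_t\|\leq1$, then receives any $\bxi_t$ with $\|\bxi_t\|_*\leq1$, and ensures
\begin{equation}\label{eqn:learner}
\sum_{t=1}^n\langle\bxi_t,\w_t\rangle+\Big\|\sum_{t=1}^n\bxi_t\Big\|_*\leq R.
\end{equation}
The infimum of such $R$ is the minimax static regret $R_n$.
\end{definition}
Padding with zeros shows that \eqref{eqn:learner} also holds for shorter sequences. Random signs and Khintchine's inequality give $R_n\geq\sqrt{n/2}$, so the condition $R\geq\sqrt n$ used below costs only a constant factor.

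\subsection{The Reduction}
Given an $(n,R)$-learner $\A$, we construct an algorithm called Restarted Cascade (RCas). It works with the envelopes
\[
g_t(\y)=\min_{\x\in\X}\big(f_t(\x)+2\|\x-\y\|\big),\qquad\y\in\R^d.
\]
In each round it computes an auxiliary point $\y_t\in\R^d$ and plays
\begin{equation}\label{eqn:play}
\x_t\in\argmin_{\x\in\X}\big(f_t(\x)+2\|\x-\y_t\|\big).
\end{equation}
We write $G_T=\sum_{t=1}^Tg_t(\bu_t)$, and note that $G_T\leq F_T$.

\paragraph{Expert-algorithm}
Let $\B$ be the algorithm that outputs twice the output of $\A$, and restarts $\A$ whenever the vectors received since the last restart have a sum of dual norm at least $2R$. An expert has a center $\bc$ and a radius $r$. It runs one copy of $\B$ on odd rounds and another on even rounds. It sets $\y_0=\bc$, and in round $t$ it predicts $\y_t=\bc+r\w_t$, where $\w_t$ is the output of the active copy.

A \emph{norming vector} of $\z$ is any $\bs$ with $\|\bs\|_*\leq1$ and $\langle\bs,\z\rangle=\|\z\|$. Let $\bs_t$ be a norming vector of $\y_t-\y_{t-1}$, and let $\bg_t\in\partial g_t(\y_t)$. Once $\y_{t+1}$ is known, the copy that was active in round $t$ receives
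\begin{equation}\label{eqn:feedback}
\bxi_t=(\bg_t+2\bs_t-2\bs_{t+1})/6.
\end{equation}
This feedback arrives before that copy is needed again in round $t+2$.

\paragraph{Meta-algorithm}
On a block of at most $n$ rounds, Algorithm~\ref{alg:block} combines experts with a common center and geometrically increasing radii. Level $k$ mixes expert $k$ with the combination of all lower levels, and $\Pi_{[0,1]}$ denotes clipping to $[0,1]$. The weight of a level is the \emph{square} of a state with negative drift. Since costs are nonnegative, a distant expert can gain little in one round, and squaring makes the resulting switching costs summable over all levels. We will see that only finitely many levels have positive weight at any time.

\begin{algorithm}[t]
\caption{RCas: Meta-algorithm for one block}
\label{alg:block}
\begin{algorithmic}[1]
\REQUIRE A center $\bc\in\R^d$ and an $(n,R)$-learner
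\STATE Output $\bc$ as long as $g_t(\bc)=0$, and number the remaining rounds $1,2,\ldots$
\STATE For $k\geq1$, set $q_0^k=0$ and start expert $k$ with center $\bc$ and radius $r_k=2^{k-1}g_1(\bc)/R^2$
\FOR{$t=1,2,\ldots$}
\STATE Set $\z_t^0=\bc$ and $b_t^0=g_t(\bc)$
\FOR{$k=1,2,\ldots$}
\STATE Receive $\y_t^k$ from expert $k$, and set $\ell_t^k=g_t(\y_t^k)+2\|\y_t^k-\y_{t-1}^k\|$ and $\Delta_t^k=b_t^{k-1}-\ell_t^k$
\STATE Set $q_t^k=\Pi_{[0,1]}\big[q_{t-1}^k+\Delta_t^k/(Rr_k)-576/R^2\big]$ and $p_t^k=(q_t^k)^2$
\STATE Set $\z_t^k=(1-p_t^k)\z_t^{k-1}+p_t^k\y_t^k$ and $b_t^k=(1-p_t^k)b_t^{k-1}+p_t^k\ell_t^k$
\ENDFOR
\STATE Output $\z_t$, the common value of $\z_t^k$ for all large $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Restarts}
RCas maintains one run for each offset $j\in\{1,\ldots,n\}$. Run $j$ uses the center $\x_0$ on rounds $1,\ldots,j-1$. In every round $t\equiv j\pmod n$, it opens a new block with center $\ba_t$. The point $\y_t$ in \eqref{eqn:play} is the average of the outputs of the $n$ runs.

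\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:convex}, RCas with an $(n,R)$-learner, $R\geq\sqrt n$, satisfies
\[
\cost(\x)\leq\Big(1+\frac CR\Big)G_T+CR\Big(P_T+\frac{H_T}n\Big)
\]
for every $T$, every hint sequence and every comparator sequence, where $C$ is an absolute constant. In particular, the bound holds with $F_T$ in place of $G_T$.
\end{thm}

The reduction can be reversed.
\begin{thm}\label{thm:converse}
Let $\X$ be the unit ball, $\x_0=\ba_1=\cdots=\ba_n=\mathbf0$, and $T=n$. Suppose a deterministic lookahead algorithm always satisfies $\cost(\x)\leq F_T+\varepsilon(F_T+H_T)+KP_T$, where $\varepsilon,K\geq0$. Then $R_n\leq3\varepsilon n+K$.
\end{thm}
\noindent\textbf{Remark:} Since $1/R\leq R/n$, Theorem~\ref{thm:main} attains $K=O(R_n)$ and $\varepsilon=O(R_n/n)$. By Theorem~\ref{thm:converse}, $K\leq R_n/2$ forces $\varepsilon\geq R_n/(6n)$. The trade-off is therefore determined up to absolute constants, for every $n$ and every norm. Randomization does not help, because playing the expected decision does not increase the cost.

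\subsection{Consequences}
\begin{cor}\label{cor:norms}
Under Assumption~\ref{ass:convex}, for every $\varepsilon\in(0,1]$ there is an algorithm with
\[
\cost(\x)\leq(1+\varepsilon)F_T+\varepsilon H_T+O(\Gamma/\varepsilon)P_T.
\]
Here $\Gamma=1$ for the $\ell_2$-norm, and $\Gamma=\ln(2d)$ for the $\ell_1$-norm. On any metric space with $N\geq2$ points, with arbitrary nonnegative hitting costs and hints in the space, a randomized algorithm satisfies this bound in expectation against an oblivious adversary, with $\Gamma=2\ln N$.
\end{cor}

\begin{cor}\label{cor:pred}
Let $\eta\geq1$ be an integer, and consider the $\ell_2$-norm in all dimensions. Over instances satisfying Assumption~\ref{ass:convex} in which some optimal sequence has $H_T\leq\eta(F_T+P_T)$, the optimal competitive ratio is $\Theta(\sqrt\eta)$.
\end{cor}

\noindent\textbf{Remark:} For $L$-Lipschitz costs, lookahead can be dropped. Run RCas on $f_t/(1+L)$ and play $\x_{t-1}$ in round $t$. Because $f_t(\x_{t-1})\leq f_t(\x_t)+L\|\x_t-\x_{t-1}\|$, the bound \eqref{eqn:intro} remains valid with $P_T$ and $H_T$ multiplied by $1+L$.

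\section{Best of Both Worlds}\label{sec:both}
The best choice of $n$ in Theorem~\ref{thm:main} depends on the comparator. We now adapt to it under the following assumption.
\begin{ass}\label{ass:bounded}
The diameter of $\X$ is at most $D$, where $0<D<\infty$.
\end{ass}

Let $E^0$ be any deterministic lookahead algorithm with finite costs, and fix $\delta\in(0,1]$. For $i\geq1$, let $E^i$ be RCas with an $(n,R(n))$-learner, where $n=4^i$ and $R(n)\geq\sqrt n$. Denote the decisions of $E^i$ by $\x_t^i$. For a sequence $\z$ starting at $\x_0$, write $c_t(\z)=f_t(\z_t)+\|\z_t-\z_{t-1}\|$.

Set $\theta_i=\delta2^{-i-1}$, $\z_t^0=\x_t^0$, and $\z_t^i=(1-p_t^i)\z_t^{i-1}+p_t^i\x_t^i$. The weight $p_t^i$ is zero as long as $\sum_{s\leq t}c_s(\z^{i-1})\leq D/\theta_i$. Afterwards it follows
\begin{equation}\label{eqn:chain}
p_t^i=\Pi_{[0,1]}\Big[p_{t-1}^i+\frac{\theta_i}D\big(c_t(\z^{i-1})-c_t(\x^i)\big)\Big].
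\end{equation}
The decision $\x_t$ is the common value of $\z_t^i$ for all large $i$.

\begin{thm}\label{thm:both}
Under Assumptions~\ref{ass:convex} and~\ref{ass:bounded}, this algorithm satisfies $\cost(\x)\leq e^\delta\cost(\x^0)$ for every $T$. Moreover, for every comparator sequence and every $n\in\{4,4^2,\ldots\}$,
\[
\cost(\x)\leq G_T+O\left(\frac{G_T}{\sqrt n}+R(n)\Big(P_T+\frac{H_T}n\Big)+\frac{\sqrt n\,D}\delta\right).
\]
\end{thm}

\begin{cor}\label{cor:both}
For the $\ell_2$-norm, run the algorithm of Theorem~\ref{thm:both} with $R(n)=\sqrt n$, costs $f_t-f_t(\bv_t)$, and hints $\ba_t=\bv_t$. Then $\cost(\x)\leq e^\delta\cost(\x^0)$, and
\[
\cost(\x)-F_T=O\Big(\sqrt{(P_T+D/\delta)V_T}+P_T+D/\delta\Big).
\]
\end{cor}
\noindent\textbf{Remark:} As $V_T\leq TD$ and $P_T\leq TD$, for fixed $\delta$ we recover the optimal rate of SAder without knowing $T$. Compared with UDNP, we pay the factor $e^\delta$ in the competitive ratio. In return, the additive constant and the $\sqrt{T\log T}$ term both disappear.

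\section{Dynamic Regret under Growth Conditions}\label{sec:growth}
In this section $\|\cdot\|$ is the $\ell_2$-norm.
\begin{definition}
Let $\bv$ minimize $f$ over $\X$. We call $f$ $\alpha$-polyhedral if $f(\x)-f(\bv)\geq\alpha\|\x-\bv\|$ on $\X$. We say that it has $\lambda$-quadratic growth if $f(\x)-f(\bv)\geq\frac\lambda2\|\x-\bv\|^2$ on $\X$.
\end{definition}
Adding a constant to $f_t$ does not change the regret, so our algorithms work with costs normalized to $f_t(\bv_t)=0$.

\subsection{Quadratic Growth Functions}
Under quadratic growth, a comparator far from $\bv_t$ pays more in hitting cost than it adds to $V_T$. Also, the rule \eqref{eqn:play} keeps every expert near $\bv_t$. This lets us apply Theorem~\ref{thm:both} on an unbounded domain.

\begin{thm}\label{thm:quadratic}
Suppose Assumption~\ref{ass:convex} holds, each $f_t$ has $\lambda$-quadratic growth, and $\X$ has diameter at most $D\in(0,\infty]$. Let $w=\min\{D,1/\lambda\}$. Run the algorithm of Corollary~\ref{cor:both} with $\delta=1$, with the naive algorithm as $E^0$, and with $8w$ in place of $D$. Then, for every $T$ and every comparator sequence,
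\[
\Reg=O\big(\min\{\sqrt{Tw(w+P_T)},\,Tw\}\big).
\]
\end{thm}

\subsection{Polyhedral Functions}
For $\alpha$-polyhedral costs we have $V_T\leq F_T/\alpha$. When $\alpha\leq1$, Corollary~\ref{cor:norms} thus gives $\cost(\x)\leq(1+2\varepsilon/\alpha)F_T+O(P_T/\varepsilon)$ on any domain. The choice $\varepsilon=\sqrt\alpha$ recovers the known $O(1/\sqrt\alpha)$ ratio, and smaller $\varepsilon$ brings the coefficient of $F_T$ close to one. Corollary~\ref{cor:both} gives the horizon-free regret bound $O(\sqrt{(D+P_T)F_T/\alpha}+D+P_T)$ without knowledge of $\alpha$.

The behavior as $\alpha\to2$ needs a separate algorithm. Let
\[
\kappa=2-\alpha,\qquad\beta=1/\sqrt{\kappa T},\qquad N=\lceil\log_2\sqrt{\kappa T}\rceil,\qquad\eta_i=2^i\beta D\quad(0\leq i\leq N).
\]
We run one copy of the following procedure on odd rounds and one on even rounds. Each copy stores points $\y^i\in\X$, initially $\x_0$, and a probability vector $(p^i)_{i=0}^N$, initially proportional to $2^{-i}$.

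In round $t$, the active copy obtains $\x_t^i$ by moving from $\y^i$ toward $\bv_t$ by the distance $\min\{4\eta_i,\|\y^i-\bv_t\|\}$. It sets
\[
\z_t=\Big(1-\frac\beta2\Big)\sum_{i=0}^Np^i\x_t^i+\frac\beta2\bv_t,
\]
and plays \eqref{eqn:play} with $\z_t$ as the auxiliary point. Let $\z_0=\x_0$, and let $\bs_t$ be a norming vector of $\z_t-\z_{t-1}$. Once $\z_{t+1}$ is known, the copy forms $h_t(\z)=g_t(\z)+\langle\bs_t-\bs_{t+1},\z-\bv_t\rangle$ and updates
\[
\y^i\leftarrow\argmin_{\z\in\X}\Big(h_t(\z)+\frac{\|\z-\y^i\|^2}{2\eta_i}\Big),\qquad
p^i\leftarrow\frac{p^ie^{-\beta h_t(\x_t^i)/(6D)}}{\sum_jp^je^{-\beta h_t(\x_t^j)/(6D)}}.
\]

\begin{thm}\label{thm:poly}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:bounded} hold, each $f_t$ is $\alpha$-polyhedral with $0<\alpha<2$, and $(2-\alpha)T\geq1$. Then, for every comparator sequence,
\[
\Reg=O\big(\min\{\sqrt{(2-\alpha)TD(D+P_T)},\,(2-\alpha)TD\}\big).
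\]
\end{thm}

\subsection{Lower Bound}
One family of instances on the line matches both upper bounds.
\begin{thm}\label{thm:lower}
Let $1\leq\alpha<2$, $(2-\alpha)T\geq2400$, and $\tau\geq W>0$. Let $\X=[0,W]$ and $x_0=0$. For every randomized lookahead algorithm, there are costs $f_t(x)=\alpha|x-v_t|$ with $v_t\in\{0,W\}$, and a comparator sequence with $P_T\leq\tau$, such that
\[
\E[\Reg]=\Omega\big(\min\{\sqrt{(2-\alpha)TW\tau},\,(2-\alpha)TW\}\big).
\]
\end{thm}

\begin{cor}\label{cor:minimax}
Over all dimensions, domains of diameter at most $D$, and comparators with $P_T\leq\tau$, the minimax regret for convex costs is $\Theta(\min\{\sqrt{Tw\tau},Tw\})$ in each of the following cases:
\begin{enumerate}
\item $\alpha$-polyhedral costs, with $w=(2-\alpha)D$, when $0<\alpha<2$, $\tau\geq D$ and $(2-\alpha)T\geq4800$;
\item $\lambda$-quadratic growth costs, with $w=\min\{D,1/\lambda\}$, when $D\leq\infty$, $\tau\geq w$ and $T\geq2400$.
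\end{enumerate}
\end{cor}
\noindent\textbf{Remark:} The naive algorithm has regret at most $\sum_t(2\|\bu_t-\bv_t\|-f_t(\bu_t))$, which is $O(Tw)$ in both cases and nonpositive for $\alpha\geq2$. For $\tau\leq Tw$, the optimal regret is thus the geometric mean of the naive bound and the path-length. The corollary also separates quadratic growth from strong convexity, under which the rate is $\widetilde O(T^{1/3}\tau^{2/3})$ \citep{LZ26}.

\section{Analysis}\label{sec:analysis}
We write $a_+=\max\{a,0\}$ and use two elementary inequalities. If $\z_t=(1-p_t)\z_t'+p_t\z_t''$ with $p_t\in[0,1]$, the triangle inequality gives
\begin{equation}\label{eqn:interp}
\|\z_t-\z_{t-1}\|\leq(1-p_t)\|\z_t'-\z_{t-1}'\|+p_t\|\z_t''-\z_{t-1}''\|+|p_t-p_{t-1}|\,\|\z_{t-1}'-\z_{t-1}''\|.
\end{equation}
Next, let $\z_0=\bu_0$, let $\bs_t$ be a norming vector of $\z_t-\z_{t-1}$ for $t\leq m$, and let $\bs_{m+1}=\mathbf0$. Since $\|\bu_t-\bu_{t-1}\|\geq\langle\bs_t,\bu_t-\bu_{t-1}\rangle$, summation by parts gives
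\begin{equation}\label{eqn:parts}
\sum_{t=1}^m\big(\|\z_t-\z_{t-1}\|-\|\bu_t-\bu_{t-1}\|\big)\leq\sum_{t=1}^m\langle\bs_t-\bs_{t+1},\z_t-\bu_t\rangle.
\end{equation}
In our algorithms, $\bs_{m+1}$ does not affect the first $m$ predictions. We may therefore take it to be zero when analyzing $m$ rounds.

\subsection{Proof of Theorem~\ref{thm:main}}
The first lemma lets us work with the envelopes and the auxiliary points.
\begin{lem}\label{lem:envelope}
Each $g_t$ is nonnegative, convex and $2$-Lipschitz, and $g_t\leq f_t$ on $\X$. If $\y_0=\x_0$, the decisions \eqref{eqn:play} satisfy $\cost(\x)\leq\sum_{t=1}^T(g_t(\y_t)+\|\y_t-\y_{t-1}\|)$.
\end{lem}

Consider a block with center $\bc$ and rounds $1,\ldots,m$, where $m\leq n\leq R^2$. For the comparator on this block, define
\[
G=\sum_{t=1}^mg_t(\bu_t)\quad\textrm{and}\quad\rho=\|\bu_1-\bc\|+\sum_{t=2}^m\|\bu_t-\bu_{t-1}\|.
\]
\begin{lem}\label{lem:expert}
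An expert with radius $r$ satisfies $\|\y_t-\bc\|\leq2r$. If $r\geq\rho$, it also satisfies $\sum_{t=1}^m(g_t(\y_t)+2\|\y_t-\y_{t-1}\|)\leq G+50Rr$.
\end{lem}
\begin{lem}\label{lem:scalar}
Let $d_1,\ldots,d_m\in\R$, $q_0=0$ and $q_t=\Pi_{[0,1]}[q_{t-1}+d_t]$. Fix $a\in\{1,2\}$ and let $p_t=(q_t)^a$. Then $\sum_tp_td_t\geq0$ and $\sum_t(1-p_t)d_t\leq1$.
\end{lem}

The key step shows that Algorithm~\ref{alg:block} does almost as well as an expert that knows $\rho$.
\begin{lem}\label{lem:block}
With $\z_0=\bc$, the outputs of Algorithm~\ref{alg:block} satisfy
\[
\sum_{t=1}^m\big(g_t(\z_t)+2\|\z_t-\z_{t-1}\|\big)\leq G+7212\Big(\frac GR+R\rho\Big).
\]
\end{lem}
\begin{proof}
The rounds skipped in Step~1 cost nothing, and deleting them increases neither $G$ nor $\rho$. So assume $g_1(\bc)>0$. Let $B^k=\sum_tb_t^k$, $p_0^k=0$ and $\z_0^k=\bc$. Applying Lemma~\ref{lem:scalar} to level $k$, and using $m\leq R^2$, we get
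\begin{align}
B^{k-1}-B^k&=\sum_tp_t^k\Delta_t^k\geq\frac{576}R\sum_tp_t^kr_k,\label{eqn:lowerlevels}\\
B^k-\sum_t\ell_t^k&=\sum_t(1-p_t^k)\Delta_t^k\leq Rr_k+\frac{576\,mr_k}R\leq577Rr_k.\label{eqn:ownlevel}
\end{align}
Inequality \eqref{eqn:lowerlevels} holds on every prefix of the block, and all $b_t^k$ and $\ell_t^k$ are nonnegative. Hence $\Delta_t^k\leq b_t^{k-1}\leq\sum_{s\leq t}g_s(\bc)$. It follows that $q_1^k=\cdots=q_t^k=0$ whenever $576\,r_k\geq R\sum_{s\leq t}g_s(\bc)$, so the output is well defined. Let $k^*$ be the smallest $k\geq1$ with $r_k\geq\rho$. Fix $K\geq k^*$ such that all levels above $K$ have zero weight throughout the block.

\emph{The variation of the weights.} Let $\mu_t=\sum_kp_t^kr_k$ and $\beta_t=g_t(\bc)+12\mu_t$. Since $\|\y_t^k-\bc\|\leq2r_k$ and $g_t$ is $2$-Lipschitz,
\[
g_t(\bc)-4r_k\leq\ell_t^k\leq g_t(\bc)+12r_k.
\]
The number $b_t^{k-1}$ is a convex combination of $g_t(\bc)$ and the $\ell_t^j$ with $j<k$, in which $\ell_t^j$ has weight at most $p_t^j$. Thus $b_t^{k-1}\leq\beta_t$ and $b_t^{k-1}\leq g_t(\bc)+6r_k$, which gives $\Delta_t^k\leq\min\{\beta_t,10r_k\}$. Summing two geometric series,
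\[
\sum_k\frac{(\Delta_t^k)_+^2}{r_k}\leq\sum_{k:\,r_k\leq\beta_t/10}100r_k+\sum_{k:\,r_k>\beta_t/10}\frac{\beta_t^2}{r_k}\leq40\beta_t.
\]
Because the weights are squares, $(p_t^k-p_{t-1}^k)_+\leq2q_t^k(\Delta_t^k)_+/(Rr_k)$. The Cauchy--Schwarz inequality and $\mu_t\leq\beta_t/12$ now yield
\begin{equation}\label{eqn:up}
\sum_kr_k(p_t^k-p_{t-1}^k)_+\leq\frac2R\sum_k\sqrt{p_t^kr_k}\,\frac{(\Delta_t^k)_+}{\sqrt{r_k}}\leq\frac2R\sqrt{40\mu_t\beta_t}\leq\frac{4\beta_t}R.
\end{equation}

\emph{The cost of the block.} We have $\|\y_t^k-\z_t^{k-1}\|\leq3r_k$. By convexity, \eqref{eqn:interp} and induction on $k$,
\[
g_t(\z_t^k)+2\|\z_t^k-\z_{t-1}^k\|\leq b_t^k+6\sum_{j\leq k}r_j|p_t^j-p_{t-1}^j|.
\]
Each weight is nonnegative and starts at zero, so its total variation is at most twice its total increase. By \eqref{eqn:up}, the left side of the lemma is at most
\[
B^K+\frac{48}RB^0+\frac{576}R\sum_k\sum_tp_t^kr_k.
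\]
By \eqref{eqn:lowerlevels}, $B^K$ plus the terms with $k>k^*$ is at most $B^{k^*}$. The terms with $k\leq k^*$ sum to at most $1152Rr_{k^*}$. By \eqref{eqn:ownlevel} and Lemma~\ref{lem:expert}, $B^{k^*}\leq G+627Rr_{k^*}$. The total is therefore at most
\[
G+1779Rr_{k^*}+48B^0/R.
\]
Finally, $r_{k^*}\leq2\rho+r_1\leq2\rho+B^0/R^2$. Since $\|\bu_t-\bc\|\leq\rho$, we also have $B^0\leq G+2R^2\rho$. Substituting gives $G+1827G/R+7212R\rho$.
\end{proof}

It remains to join the blocks. Fix an offset $j$. Let $S_j=\{t\leq T:t\equiv j\pmod n\}$ and $H^j=\sum_{t\in S_j}\|\bu_t-\ba_t\|$. Write $\rho_I$ for the quantity $\rho$ of block $I$, with $\rho_I=0$ if the initial block is empty. Then
\[
\sum_I\rho_I+\sum_{t\in S_j}\|\bu_t-\bu_{t-1}\|=P_T+H^j.
\]
If block $I$ ends in round $t-1$, its center is within $\rho_I+\|\bu_t-\bu_{t-1}\|+\|\bu_t-\ba_t\|$ of the next center $\ba_t$. The distances between consecutive centers thus sum to at most $P_T+2H^j$.

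The move at a restart is no longer than returning to the old center, jumping to the new center, and making the first move of the new block. The return is paid for by the factor $2$ in Lemma~\ref{lem:block}. Hence the outputs $\z_t$ of run $j$, with $\z_0=\x_0$, satisfy
\[
\sum_{t=1}^T\big(g_t(\z_t)+\|\z_t-\z_{t-1}\|\big)\leq G_T+7214\Big(\frac{G_T}R+R(P_T+H^j)\Big).
\]
We average over $j$, using convexity and $\sum_jH^j=H_T$. Lemma~\ref{lem:envelope} then proves the theorem with $C=7214$.

\subsection{Proof of Theorem~\ref{thm:converse}}
We build a learner. In round $t$ it outputs $\w_t=\x_{t-1}$, receives $\bxi_t$, and passes $f_t(\x)=1+\langle\bxi_t,\x\rangle$ to the lookahead algorithm. Then $f_t(\w_t)\leq f_t(\x_t)+\|\x_t-\x_{t-1}\|$. For any $\bu\in\X$, the comparator $\bu_1=\cdots=\bu_n=\bu$ has $F_T\leq2n$, $H_T\leq n$ and $P_T\leq1$. Therefore
\[
\sum_{t=1}^n\langle\bxi_t,\w_t-\bu\rangle\leq\cost(\x)-F_T\leq3\varepsilon n+K.
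\]
Maximizing over $\bu$ gives \eqref{eqn:learner} with $R=3\varepsilon n+K$.

\subsection{Proof of Corollaries~\ref{cor:norms} and~\ref{cor:pred}}
For the $\ell_2$-norm, online gradient descent started at the origin with step size $1/\sqrt n$ is an $(n,\sqrt n)$-learner \citep{Zin03}. If the unit ball is the convex hull of $M$ points, Hedge on those points is an $(n,\sqrt{2n\ln M})$-learner \citep[Theorem~2.2]{CBL06}. For the $\ell_1$-norm, $M=2d$.

For a metric space, let $\X$ be the probability simplex, translated into the subspace of zero-sum vectors. Give this subspace the transportation norm, and extend the hitting costs linearly. By the definition of that norm, its unit ball is the convex hull of the $N(N-1)$ points $(\be_i-\be_j)/\mathrm{dist}(i,j)$. Sampling states along optimal couplings of consecutive distributions gives expected cost $\cost(\x)$.

In all three cases we have an $(n,R)$-learner with $R=\sqrt{2n\Gamma}\geq\sqrt n$. Choosing $n=\lceil2C^2\Gamma/\varepsilon^2\rceil$ gives $C/R\leq CR/n\leq\varepsilon$ and $R=O(\Gamma/\varepsilon)$. This proves Corollary~\ref{cor:norms}.

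The upper bound of Corollary~\ref{cor:pred} follows with $\varepsilon=1/\sqrt\eta$. For the lower bound we use the instance of \citet{FL93}. Let $d=T=\eta$, $\X=\R^d$ and $\x_0=\ba_t=\mathbf0$. In round $t$, force coordinate $t$ to equal the sign $\sigma_t\in\{\pm1\}$ that is farther from the learner's current coordinate. The learner pays at least $\eta$. Every feasible path moves by at least $1$ in each coordinate, so it has length at least $\sqrt\eta$. The sequence $\bu_t=(\sigma_1,\ldots,\sigma_d)$ is therefore optimal, with cost $\sqrt\eta$ and $H_T=\eta\sqrt\eta$.

\subsection{Proof of Theorem~\ref{thm:both} and Corollary~\ref{cor:both}}
Fix $i\geq1$, and define
\[
M=\sum_t\big((1-p_t^i)c_t(\z^{i-1})+p_t^ic_t(\x^i)\big)\quad\textrm{and}\quad U=\sum_t|p_t^i-p_{t-1}^i|.
\]
By convexity and \eqref{eqn:interp}, $\cost(\z^i)\leq M+DU$. This is the only use of Assumption~\ref{ass:bounded}. It suffices that, in each round, all decisions $\x_t^0,\x_t^1,\ldots$ lie in a convex set of diameter at most $D$.

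Apply Lemma~\ref{lem:scalar} to the rounds governed by \eqref{eqn:chain}. The earlier rounds contribute at most $D/\theta_i$ to $M$, so
\[
M\leq\min\big\{\cost(\z^{i-1}),\ \cost(\x^i)+2D/\theta_i\big\}.
\]
As costs are nonnegative, the total increase of $p^i_t$ is at most $\theta_i\cost(\z^{i-1})/D$, and its total decrease is at most $\theta_i\cost(\x^i)/D$. The variation $U$ is at most twice the total increase, and at most one plus twice the total decrease. Hence
\begin{equation}\label{eqn:twobounds}
\cost(\z^i)\leq(1+2\theta_i)\cost(\z^{i-1})\quad\textrm{and}\quad\cost(\z^i)\leq(1+2\theta_i)\cost(\x^i)+3D/\theta_i.
\end{equation}

Since $\sum_i2\theta_i=\delta$, the first inequality gives $\cost(\z^i)\leq e^\delta\cost(\x^0)$ for all $i$ and $T$. Because $D/\theta_i\to\infty$, only finitely many weights are nonzero. The algorithm is thus well defined, and the first claim holds.

Now use the second inequality of \eqref{eqn:twobounds} at level $i$, and the first at all higher levels. With $n=4^i$ we have $\sum_{j\geq i}2\theta_j=2\delta/\sqrt n\leq1$, so
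\[
\cost(\x)\leq\Big(1+\frac4{\sqrt n}\Big)\cost(\x^i)+\frac{6e\sqrt n\,D}\delta.
\]
Bounding $\cost(\x^i)$ by Theorem~\ref{thm:main} proves the second claim.

For Corollary~\ref{cor:both}, the normalized costs have $g_t(\bv_t)=0$, and hence $G_T\leq2V_T$. Therefore
\begin{equation}\label{eqn:euclid}
\cost(\x)\leq G_T+C'\Big(\frac{V_T}{\sqrt n}+\sqrt n\,\Big(P_T+\frac D\delta\Big)\Big)
\end{equation}
for an absolute constant $C'$ and all $n\in\{4,4^2,\ldots\}$. Take the smallest such $n$ that is at least $V_T/(P_T+D/\delta)$. Adding back the nonnegative constants $f_t(\bv_t)$ preserves both claims.

\subsection{Proof of Theorem~\ref{thm:quadratic}}
Let $\x$ be a point chosen by \eqref{eqn:play}. Comparing it with $\bv_t$ shows that $f_t(\x)\leq2\|\x-\bv_t\|$. Quadratic growth then gives $\|\x-\bv_t\|\leq\min\{D,4/\lambda\}\leq4w$. So all experts, and hence the learner, play in the convex set
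\[
Z_t=\{\x\in\X:\|\x-\bv_t\|\leq4w,\ f_t(\x)\leq8w\}.
\]
Its diameter is at most $8w$, so \eqref{eqn:euclid} holds with $8w$ in place of $D/\delta$.

Let $r_t=\|\bu_t-\bv_t\|$. If $r_t>2(2+C')/\lambda$, then $f_t(\bu_t)\geq(2+C')r_t\geq g_t(\bu_t)+C'r_t$. Otherwise $r_t\leq2(2+C')w$. In both cases
\[
g_t(\bu_t)+C'r_t/\sqrt n\leq f_t(\bu_t)+O(w/\sqrt n).
\]
Thus $\cost(\x)-F_T=O(Tw/\sqrt n+\sqrt n(P_T+w))$. When $P_T\leq Tw$, we can choose $n$ within a constant factor of $Tw/(P_T+w)\geq1/2$. This gives regret $O(\sqrt{Tw(w+P_T)})$.

It remains to show that the regret is always $O(Tw)$. Since $\x_t\in Z_t$, the triangle inequality gives
\[
\cost(\x)\leq8wT+P_T+2\sum_t\|\x_t-\bu_t\|\leq16wT+P_T+2\sum_tr_t.
\]
Moreover, $2r_t-f_t(\bu_t)\leq\min\{2D,2/\lambda\}=2w$. Hence $\Reg\leq18wT$.

\subsection{Proof of Theorem~\ref{thm:poly}}
Since $\alpha<2$, the envelope satisfies $g_t(\bv_t)=0$ and $g_t(\z)\geq\alpha\|\z-\bv_t\|$ on $\R^d$. Consequently, $h_t(\bv_t)=0$ and $-\kappa D\leq h_t\leq4D$ on $\X$. By Lemma~\ref{lem:envelope} and \eqref{eqn:parts},
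\begin{equation}\label{eqn:toh}
\Reg\leq\sum_{t=1}^T\big(h_t(\z_t)-h_t(\bu_t)\big).
\end{equation}

We first compare $\z_t$ with $\x_t^i$. The weights of each copy are those of Hedge with rate $\beta\leq1$ on the losses $L_t^i=(h_t(\x_t^i)+\kappa D)/(6D)\in[0,1]$. The initial weight of expert $i$ is at least $2^{-i-1}$. For $L\in[0,1]$ we have $e^{-\beta L}\leq1-\beta(1-\beta/2)L$. Bounding the logarithm of the total unnormalized weight from both sides gives
\[
\Big(1-\frac\beta2\Big)\sum_t\sum_jp_t^jL_t^j\leq\sum_tL_t^i+\frac{i+1}\beta,
\]
where $t$ ranges over the rounds of that copy and $p_t^j$ is the weight used in round $t$. By convexity, $h_t(\z_t)\leq(1-\beta/2)\sum_jp_t^jh_t(\x_t^j)$. Adding the two copies,
\begin{equation}\label{eqn:polymeta}
\sum_{t=1}^T\big(h_t(\z_t)-h_t(\x_t^i)\big)\leq\frac{\beta\kappa DT}2+\frac{12D(i+1)}\beta\leq13(i+1)D\sqrt{\kappa T}.
\end{equation}

The factor $\kappa$ in the bound for the experts comes from the step toward the minimizer.
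\begin{lem}\label{lem:pull}
Let $g:\R^d\to\R$ be convex and $2$-Lipschitz, with $g(\bv)=0$ and $g(\z)\geq\alpha\|\z-\bv\|$. Let $h(\z)=g(\z)+\langle\bb,\z-\bv\rangle$ with $\|\bb\|\leq2$. For $\eta>0$, let $\x$ be obtained by moving from $\y$ toward $\bv$ by the distance $\min\{4\eta,\|\y-\bv\|\}$. Then
\[
h(\x)\leq h(\z)+\frac{\|\z-\y\|^2}{2\eta}+8\kappa\eta,\qquad\forall\z\in\R^d.
\]
\end{lem}
Let $\y_t^i$ be the point stored by the active copy at the start of round $t$. Apply Lemma~\ref{lem:pull} with $\z=\y_{t+2}^i$, which minimizes a $1/\eta_i$-strongly convex function over $\X$. We obtain
\[
h_t(\x_t^i)-h_t(\bu_t)\leq\frac{\|\bu_t-\y_t^i\|^2-\|\bu_t-\y_{t+2}^i\|^2}{2\eta_i}+8\kappa\eta_i.
\]
For $\y\in\X$, we have $\|\bu_{t+2}-\y\|^2-\|\bu_t-\y\|^2\leq2D\|\bu_{t+2}-\bu_t\|$. Telescoping within each copy gives
\begin{equation}\label{eqn:polyexpert}
\sum_{t=1}^T\big(h_t(\x_t^i)-h_t(\bu_t)\big)\leq\frac{D^2+2DP_T}{\eta_i}+8\kappa\eta_iT=\sqrt{\kappa T}\Big(\frac{D+2P_T}{2^i}+2^{i+3}D\Big).
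\end{equation}

If $1+P_T/D\leq\kappa T$, take $i=\lceil\log_2\sqrt{1+P_T/D}\rceil\leq N$. Then \eqref{eqn:toh}--\eqref{eqn:polyexpert} give regret $O(\sqrt{\kappa TD(D+P_T)})$. Otherwise take $i=N$. Since $\eta_N\geq D$, we have $\x_t^N=\bv_t$, and so $h_t(\x_t^N)-h_t(\bu_t)\leq\kappa D$. Then \eqref{eqn:toh} and \eqref{eqn:polymeta} give regret $O(\kappa TD)$.

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}
By scaling, assume $W=1$, and let $\kappa=2-\alpha$. Let $v_0=0$, and let $v_t$ be the Markov chain on $\{0,1\}$ that flips with probability $\alpha/2$ in each round.

We first bound the learner's cost from below. With $e_t=|x_t-v_t|$, the cost of round $t$ is at least $(\alpha-1)e_t+|x_{t-1}-v_t|$. Given the past, the last term has expectation
\[
\Big(1-\frac\alpha2\Big)e_{t-1}+\frac\alpha2(1-e_{t-1})=\frac\alpha2-(\alpha-1)e_{t-1}.
\]
The sum telescopes, and $e_0=0$. Hence $\E[\cost(x)]\geq\alpha T/2$.

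Let $K=\lfloor\min\{\tau,\kappa T/2400\}\rfloor\geq1$. Split the rounds into $K$ intervals, each of length at least $T/(2K)$. On each interval the comparator stays at the more frequent value of $v_t$, so $P_T\leq K\leq\tau$.

Put $\sigma_t=2v_t-1$ and $M_t=\sigma_t+(\alpha-1)\sigma_{t-1}$. The $M_t$ are martingale differences with $|M_t|\leq2$ and conditional variance $\alpha\kappa$. Fix an interval of length $m$, and let $S$ and $Q$ be the sums of $\sigma_t$ and $M_t$ over it. Then $|Q-\alpha S|\leq2$. The comparator's cost on the interval, including one move, is at most
\[
\frac{\alpha(m-|S|)}2+1\leq\frac{\alpha m}2-\frac{|Q|}2+2.
\]
Let $\nu=\E Q^2=m\alpha\kappa\geq\kappa T/(2K)\geq1200$. By the binomial expansion, each step increases the fourth moment of the partial sums by at most $\alpha\kappa(6\nu+8\sqrt\nu+4)$. Thus $\E Q^4\leq18\nu^2$, and H\"older's inequality gives
\[
\E|Q|\geq\frac{(\E Q^2)^{3/2}}{(\E Q^4)^{1/2}}\geq\sqrt{\nu/18}.
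\]
For $\nu\geq1200$, it follows that $\E|Q|/2-2\geq\sqrt\nu/17$. Summing over the intervals, the expected regret is at least $\sqrt{\kappa TK/2}/17$, which has the claimed order. Some realization of the chain attains this expectation.

In Corollary~\ref{cor:minimax}, the upper bounds are Theorems~\ref{thm:quadratic} and~\ref{thm:poly}. For the polyhedral lower bound, apply Theorem~\ref{thm:lower} with $W=D$ and slope $\max\{\alpha,1\}$. This changes $2-\alpha$ by a factor of at most two. For quadratic growth, apply it with $W=w$ and slope $1$, noting that $|x-v|\geq\frac\lambda2|x-v|^2$ on $[0,w]$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For convex hitting costs and any norm as the switching cost, static regret determines the optimal trade-off between path-length and hint error in a first-order bound. Competitive ratios and dynamic-regret bounds are two regimes of this trade-off. Under polyhedrality or quadratic growth, the optimal dynamic regret is the geometric mean of the path-length and the regret bound of the naive algorithm, capped at that bound.

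Three questions remain.
\begin{enumerate}
\item In both cases of Corollary~\ref{cor:minimax}, $w$ has the order of $\sup_{r\leq D}(2r-\phi(r))$, where $\phi$ is the growth function. We do not know whether the same formula gives the minimax regret for every convex $\phi$.
\item RCas maintains $n$ runs with many experts each, and its constants are large. An efficient algorithm with the same guarantee would be useful.
\item Theorem~\ref{thm:both} needs the experts to stay within a known distance of each other. The price of adapting to $\varepsilon$ on an unbounded domain, with no growth condition, is open.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:envelope}}
The objective defining $g_t(\y)$ is nonnegative, lower semicontinuous and coercive on a closed set, and it is finite somewhere. Its minimum is therefore finite and attained. The function $g_t$ is convex as a partial minimum of a jointly convex function. It is $2$-Lipschitz as an infimum of $2$-Lipschitz functions. Taking $\x=\y$ shows that $g_t\leq f_t$ on $\X$. Finally, we sum
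\[
\|\x_t-\x_{t-1}\|\leq\|\x_t-\y_t\|+\|\y_t-\y_{t-1}\|+\|\y_{t-1}-\x_{t-1}\|
\]
over $t$, and use $\y_0=\x_0$ and $f_t(\x_t)+2\|\x_t-\y_t\|=g_t(\y_t)$.

\section{Proof of Lemma~\ref{lem:expert}}
The outputs of $\B$ have norm at most $2$, which gives the first claim.

Suppose $\B$ receives $\bxi_1,\ldots,\bxi_l$ of dual norm at most $1$, with $l\leq n$, and outputs $\w_1,\ldots,\w_l$. Its restarts split these rounds into phases. Let $\zeta_i$ be the dual norm of the sum of the vectors in phase $i$. By \eqref{eqn:learner}, the loss of $\B$ in that phase is at most $2R-2\zeta_i$. Every phase but the last has $\zeta_i\geq2R$, so
\[
\sum_{t=1}^l\langle\bxi_t,\w_t\rangle\leq2R-\sum_i\zeta_i.
\]
A suffix sum $\sum_{t\geq s}\bxi_t$ equals a sum over whole phases minus a sum over a proper prefix of one phase. Its dual norm is thus at most $\sum_i\zeta_i+2R$. For any path $\z_0=\mathbf0,\z_1,\ldots,\z_l$ of length at most $1$,
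\[
-\sum_{t=1}^l\langle\bxi_t,\z_t\rangle=-\sum_{s=1}^l\Big\langle\sum_{t\geq s}\bxi_t,\ \z_s-\z_{s-1}\Big\rangle\leq\sum_i\zeta_i+2R.
\]
Hence $\B$ has regret at most $4R$ against every such path.

Now set $\bu_0=\bc$. The path $(\bu_t-\bc)/r$ starts at the origin and has length $\rho/r\leq1$. Deleting the odd or the even rounds does not lengthen it. The vectors \eqref{eqn:feedback} have dual norm at most $1$, since $\|\bg_t\|_*\leq2$. By convexity, \eqref{eqn:parts}, and the bound for each of the two copies,
\[
\sum_{t=1}^m\big(g_t(\y_t)+2\|\y_t-\y_{t-1}\|\big)-G-2\rho\leq6\sum_{t=1}^m\langle\bxi_t,\y_t-\bu_t\rangle\leq48Rr.
\]
The claim follows because $2\rho\leq2Rr$.

\section{Proof of Lemma~\ref{lem:scalar}}
Let $\Phi(q)=q^{a+1}/(a+1)$. By convexity, $p_t(q_t-q_{t-1})\geq\Phi(q_t)-\Phi(q_{t-1})$. If $d_t<q_t-q_{t-1}$, clipping occurred at $0$ and $p_t=0$. If $d_t>q_t-q_{t-1}$, clipping occurred at $1$ and $p_t=1$. In every case,
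\[
p_td_t\geq p_t(q_t-q_{t-1})\quad\textrm{and}\quad(1-p_t)d_t\leq(1-p_t)(q_t-q_{t-1}).
\]
Summing gives $\sum_tp_td_t\geq\Phi(q_m)\geq0$ and $\sum_t(1-p_t)d_t\leq q_m-\Phi(q_m)\leq1$.

\section{Proof of Lemma~\ref{lem:pull}}
Let $r=\|\y-\bv\|$.

\noindent\textbf{Case 1: $r\leq4\eta$.} Here $\x=\bv$ and $h(\x)=0$. We have $h(\z)\geq-\kappa\|\z-\bv\|\geq-\kappa r-\kappa\|\z-\y\|$. Since $\kappa\leq2$,
\[
h(\z)+\frac{\|\z-\y\|^2}{2\eta}\geq-4\kappa\eta-\frac{\kappa^2\eta}2\geq-5\kappa\eta.
\]

\noindent\textbf{Case 2: $r>4\eta$.} Let $\be=(\y-\bv)/r$ and $\bg\in\partial g(\y)$. Then $\|\bg\|\leq2$ and $\langle\bg,\be\rangle\geq g(\y)/r\geq\alpha$. Therefore
\[
\|\bg-2\be\|^2\leq8-4\alpha=4\kappa,\qquad\|\bb+2\be\|^2\leq8+\frac{4(h(\y)-g(\y))}r\leq4\kappa+\frac{4h(\y)}r.
\]
It follows that $\|\bg+\bb\|^2\leq16\kappa+8h(\y)/r$. Since $\bg+\bb\in\partial h(\y)$,
\[
h(\z)+\frac{\|\z-\y\|^2}{2\eta}\geq h(\y)-\frac\eta2\|\bg+\bb\|^2\geq\Big(1-\frac{4\eta}r\Big)h(\y)-8\kappa\eta.
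\]
Finally, $\x=(1-4\eta/r)\y+(4\eta/r)\bv$ and $h(\bv)=0$, so convexity gives $h(\x)\leq(1-4\eta/r)h(\y)$.

\end{document}
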